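# A Second-Moment Proof of the Limit Theorem for Functional Density Synchronization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Quantile synchronization summarizes $n$ cohorts, each with about $m$ observations in $[0,T]$, by averaging kernel-smoothed empirical quantile functions and inverting the average. The main theorem of Zhang and Müller (2011) asserts a Gaussian limit for this distribution function estimate. We give a short, self-contained proof under their smoothness and kernel assumptions, based on the first two moments of uniform order statistics. The theorem needs a correction, since its statement omits a growth condition on $m$ and overlooks an endpoint effect. With the usual generalized inverse, we prove that its conclusion holds on $[0,T]$ if and only if $1/m$ and the effective width of the kernel are both $o(n^{-1/2})$. Under the original growth condition $m/n\to\infty$, and for every bandwidth originally allowed, the conclusion holds on interior intervals, and on all of $[0,T]$ if smoothing is omitted near the endpoints. The rate stated for the density estimate follows on interior intervals, and on $[0,T]$ after an endpoint modification, when the target distribution function has three continuous derivatives and the derivative kernel satisfies a moment condition.

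Key words: Boundary effect; functional central limit theorem; kernel smoothing; order statistics; quantile function; warping; Wasserstein barycenter

## 1 Introduction

When each experimental unit has its own distribution, a representative distribution can be formed by averaging quantile functions. Zhang and Müller (2011), hereafter ZM, developed this method under the name quantile synchronization. Their Theorem 1 is a functional central limit theorem for the estimated overall distribution function, and their Theorem 2 deduces a uniform rate for its density. Our references to ZM follow the manuscript of November 2010.

The proof in ZM first treats the cohort quantile functions as known, quoting a limit theorem of Liu and Müller (2004). It then bounds the uniform error in every cohort by a theorem of Cheng and Parzen (1997) on kernel quantile estimators. A further result, adapted from Liu and Müller, carries these errors through the inversion.

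Related limit theory includes Dupuy, Loubes and Maza (2011) for increasing curves observed on a grid, Gallón, Loubes and Maza (2013) for the consistency of quantile normalization, and Panaretos and Zemel (2016) for point processes. Van Dijcke and Wüthrich (2026) allow estimated quantile functions in a regression model when their errors are uniformly negligible across groups. Peng et al. (2026) give conditions for weak convergence of averaged quantile estimates. For the Wasserstein risk, Bigot et al. (2018) separate bias from variance through moments of order statistics, and find the threshold $m\asymp\sqrt n$ when the target is uniform. Bourarach, Heck and Patilea (2026) obtain minimax rates, also exploiting the cancellation of sampling noise across cohorts.

We carry the bias and variance viewpoint over to the supremum norm. If uniform order statistics are joined by line segments, every slope has second moment at most 2, whatever the sample size. This makes the centered average over cohorts tight at the scale $n^{-1/2}$, so the uniform error of an individual cohort never has to be estimated. The three imported results are then unnecessary, and no empirical process theory or maximal inequality takes their place. The only limit theorems we use are the multivariate central limit theorem and the fact that a tight sequence in $C[0,1]$ with convergent finite-dimensional distributions converges weakly (Billingsley, 1968).

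The individual devices are classical. Interpolated sample quantiles appear in Parzen (1979), and our tightness bound is a simple relative of Kolmogorov's criterion. The weighted Taylor estimate is borrowed from the theory of Bernstein polynomials (Ditzian and Totik, 1987), and the inversion follows the idea of Vervaat (1972). Each estimate is proved below in the form needed.

Theorems 1 and 2 of ZM are false as literally stated, so some qualification is unavoidable. We prove the conclusion of their Theorem 1 in exactly those cases in which it is true.

Sections 2 and 3 describe the model and the estimators, and Section 4 states the results. Section 5 gives two counterexamples to the uncorrected statements, and Section 6 contains closing remarks. Assumptions and proofs are in the Appendix.

## 2 The synchronization model

Let $Q_1,Q_2,\ldots$ be independent copies of a random quantile function $Q$, which is continuous and strictly increasing with $Q(0)=0$ and $Q(1)=T$. Put $Q_0=EQ$, and write $q_k=Q_k'$ for $k\ge0$. The targets are the synchronized distribution function $F_0=Q_0^{-1}$ and its density $f_\oplus=F_0'$.

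Let $G_Q$ be a centered Gaussian process with the covariance function of $Q$. We take it to have continuous paths, which the proof of Lemma 1 shows is possible. The limit process of ZM is

$$\Xi_F(x)=\frac{G_Q(F_0(x))}{q_0(F_0(x))},\qquad x\in[0,T]. \tag{1}$$

It vanishes at $0$ and $T$, because $Q(0)$ and $Q(1)$ are not random.

## 3 Estimating the model components

Cohort $k$ supplies $m_k$ conditionally independent observations. We write them as $X_{kj}=Q_k(U_{kj})$, where the $U_{kj}$ are independent uniform variables on $(0,1)$, independent of the quantile functions. As in ZM, the sample sizes are of a common order: $m\le m_k\le C_0m$ for $k\le n$, where $m=m(n)\to\infty$.

The empirical quantile function of cohort $k$ is $\hat Q_k(t)=X_{k(\lceil m_kt\rceil)}$, where parentheses indicate order statistics and $X_{k(0)}=0$. For a kernel $\alpha$ and a bandwidth $b=b(n)$, let $\alpha_b=\alpha(\cdot/b)/b$ and

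$$Sg(t)=\int_0^1g(v)\alpha_b(t-v)\,dv,\qquad \check Q_0=\frac1n\sum_{k=1}^n\hat Q_k,\qquad \hat Q_0=S\check Q_0. \tag{2}$$

The function $\hat Q_0$ is the estimator (8) of ZM. It is continuous, being the convolution of a bounded function with an integrable one, but it need not be monotone. ZM invert it numerically without specifying a rule. We use the generalized inverse

$$R^{\leftarrow}(x)=\inf\{t\in[0,1]:R(t)\ge x\},\qquad \inf\emptyset=1, \tag{3}$$

and set $\hat F_0=\hat Q_0^{\leftarrow}$. With a second kernel $\beta$ and a bandwidth $h\to0$, the density estimator of ZM is

$$\hat f_\oplus(x)=\frac1{h^2}\int_0^T\hat F_0(v)\,\beta'\Big(\frac{x-v}h\Big)\,dv. \tag{4}$$

Define the *effective width* $\kappa=\kappa(n)$ of $\alpha_b$ as the unique solution of

$$p(\kappa)=\kappa,\qquad\text{where } p(s)=\int_{|u|>s}\alpha_b(u)\,du. \tag{5}$$

It tends to zero with $b$. Its order is $b$ for a compactly supported kernel and $b\sqrt{\log(1/b)}$ for the Gaussian kernel.

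We also consider omitting the smoothing near the endpoints. Let $\check F_0=\check Q_0^{\leftarrow}$ and

$$\check f(x)=\frac{-3\check F_0(x)+4\check F_0(x+\eta)-\check F_0(x+2\eta)}{2\eta}, \tag{6}$$

with $\eta=h$ for $x\le T/2$ and $\eta=-h$ otherwise. For a compact interval $J\subset(0,T)$, let $(\hat F_J,\hat f_J)$ equal $(\hat F_0,\hat f_\oplus)$ on $J$ and $(\check F_0,\check f)$ on the rest of $[0,T]$.

## 4 Asymptotic results

The symbol $\Rightarrow$ denotes weak convergence in the supremum norm, in the sense of van der Vaart and Wellner (1996) when paths have jumps. Conditions (B1)–(B3) and (H1)–(H4) are those of ZM and are listed in the Appendix.

**Theorem 1.** Assume (B3) and (H1)–(H3).

(a) The convergence $\sqrt n(\hat F_0-F_0)\Rightarrow\Xi_F$ holds on $[0,T]$ if and only if

$$\sqrt n\,(m^{-1}+\kappa)\to0. \tag{7}$$

(b) Assume (B1), that is, $m/n\to\infty$, or merely

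$$\sqrt n\,(m^{-1}+m^{-\rho})\to0, \tag{8}$$

where $\rho>1/2$ is the exponent in (H3). Then $\sqrt n(\hat F_0-F_0)\Rightarrow\Xi_F$ on every compact interval $J\subset(0,T)$. Moreover, $\sqrt n(\hat F_J-F_0)\Rightarrow\Xi_F$ and $\sqrt n(\check F_0-F_0)\Rightarrow\Xi_F$ on $[0,T]$.

Part (a) has the estimator, interval, norm and limit of Theorem 1 in ZM. Its additional condition is necessary, so it excludes no case in which their conclusion holds. For Gaussian or compactly supported $\alpha$, (7) follows from (H3) when $m\ge n^2$. Part (b) covers all bandwidths allowed by ZM. They use (B1) in their proof, although it is absent from their statement.

**Theorem 2.** Under the assumptions of Theorem 1(b), together with (H4) and the kernel moment condition (K) in the Appendix,

$$\sup_{x\in J}|\hat f_\oplus(x)-f_\oplus(x)|=O_p\Big(\frac1{\sqrt n\,h}\Big)+O(h^2)$$

for every compact interval $J\subset(0,T)$. The same bound holds for $\hat f_J$ uniformly on $[0,T]$.

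## 5 Illustrations at the endpoints

Lemma 2 of ZM extends a uniform bound for $S\hat Q_k-Q_k$ from interior intervals to $[0,1]$. This extension fails, because $S\hat Q_k(1)\le T/2$ while $Q_k(1)=T$. The following examples show that the failure reaches both theorems, even under (B1).

*Example 1.* Take $T=1$ and $Q(t)=t+At(1-t)$, with $A$ uniform on $[-1/2,1/2]$, so that $Q_0(t)=t$. Let $\alpha$ be uniform on $[-1,1]$, let $\beta$ be Gaussian, and choose $m_k=m=\lceil n^{6/5}\rceil$ and $b=n^{-2/5}$. All of (B1)–(B3) and (H1)–(H4) hold, with $\rho=2/3$.

For large $n$, we have $SQ_0(t)=(t+b)^2/(4b)$ on $[0,b]$ and $SQ_0\ge b$ on $[b,1]$. By Lemma 1 and (12) below, $\hat Q_0-SQ_0$ is uniformly $O_p(n^{-1/2})=o_p(b)$. Hence, with probability tending to one, the equation $\hat Q_0(t)=9b/16$ has solutions, and all of them equal $b/2+O_p(n^{-1/2})$. Whichever solution an inversion rule selects,

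$$\sqrt n\,(\hat F_0-F_0)(9b/16)=-n^{1/10}/16+O_p(1).$$

This rules out weak convergence on $[0,1]$.

*Example 2.* In the same setting, uniform consistency of $\hat F_0$, proved in (14), and dominated convergence give

$$h\hat f_\oplus(T)=\int_0^{T/h}\hat F_0(T-hu)\beta'(u)\,du\ \longrightarrow\ \int_0^\infty\beta'(u)\,du=-\beta(0)$$

in probability. Thus $\hat f_\oplus(T)$ diverges, and the bound in Theorem 2 cannot hold on $[0,T]$ for the unmodified estimator.

## 6 Discussion and concluding remarks

The simplification comes from averaging over cohorts before taking a supremum. Within one cohort the sampling error has order $m^{-1/2}$, and bounding it separately leads to the requirement $m/n\to\infty$. In the average, the centered part of this error is negligible as soon as $m\to\infty$. What remains is bias and discretization, both $O(1/m)$. This is why the more elementary proof also gives the exact growth condition on $[0,T]$.

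Necessity in Theorem 1(a) concerns the estimator (2)–(3) on the full interval. We do not claim that (8) is necessary in the interior. The modified estimators $\hat F_J$ and $\hat f_J$ were chosen for simplicity and may jump at the ends of $J$.

## APPENDIX: PROOFS AND AUXILIARY RESULTS

We write $\|\cdot\|_I$ for the supremum norm on $I$, omitting $I$ when it is the whole domain. The identity map is $\mathrm{id}$, and $\omega(g,s)=\sup_{|t-u|\le s}|g(t)-g(u)|$.

The assumptions of ZM are as follows. Their constants are nonrandom and do not depend on $k$ or $n$.

(B1) $n\to\infty$ and $m/n\to\infty$.

(B2) $\operatorname{var}\{Q(t)-Q(s)\}\le L|t-s|^2$ for all $s,t$, and $\sup_t\operatorname{var}Q(t)<L$.

(B3) $Q_0\in C^1[0,1]$ and $\inf q_0>0$.

(H1) For $k\ge1$, $q_k\in C^2(0,1)$, $q_k\ge c_0>0$, and $u(1-u)|q_k'(u)|\le\gamma q_k(u)$.

(H2) For $k\ge1$, $\|Sq_k\|\le L_0$.

(H3) The kernels $\alpha$ and $\beta$ are symmetric probability densities, and $\beta$ is differentiable. For some $\rho>1/2$, $b^2=O(m^{-\rho})$ and $\|Sg-g\|_I=O(m^{-\rho})$ for each bounded $g\in C^2(0,1)$ and each compact interval $I\subset(0,1)$.

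(H4) $F_0\in C^3[0,T]$.

We do not use (B2). Restricting (H3) to bounded $g$ only weakens the original assumption. For Theorem 2 we also require

(K) $\int(1+|u|^3)|\beta'(u)|\,du<\infty$.

ZM list no moment condition on $\beta$, but one is needed for a bias of order $h^2$. For unimodal $\beta$, (K) is equivalent to finite variance, and it holds for their Gaussian kernel.

Letting $b\to0$ in (H2) and applying Fatou's lemma gives $q_k\le L_0$. Therefore

$$c_0\le q_k(u)\le L_0,\qquad |q_k'(u)|\le\frac{\gamma L_0}{u(1-u)},\qquad 0<u<1. \tag{9}$$

These bounds justify differentiation under the expectation, so $Q_0\in C^2(0,1)$ and $c_0\le q_0\le L_0$.

Let $V_k$ be the piecewise linear function through the points $(j/(m_k+1),\,U_{k(j)})$, $0\le j\le m_k+1$, where $U_{k(0)}=0$ and $U_{k(m_k+1)}=1$. Define

$$Y_k=Q_k\circ V_k,\qquad \bar Y=\frac1n\sum_{k=1}^nY_k,\qquad Z_n=\sqrt n(\bar Y-Q_0).$$

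The $Y_k$ are independent, Lipschitz continuous and increasing from $0$ to $T$.

**Lemma 1.** If $\sqrt n/m\to0$, then $Z_n\Rightarrow G_Q$ in $C[0,1]$.

*Proof.* For $1\le j\le m_k$, $U_{k(j)}$ has the $\mathrm{Beta}(j,m_k+1-j)$ distribution, and each spacing has the $\mathrm{Beta}(1,m_k)$ distribution. Hence

$$EV_k(t)=t,\qquad \operatorname{var}V_k(t)\le\frac{t(1-t)}m,\qquad EV_k'(t)^2=\frac{2(m_k+1)}{m_k+2}\le2, \tag{10}$$

the last relation holding between nodes. The variance bound passes from the nodes to each segment because there its left side is convex and its right side is concave.

*Tightness.* Put $W_n=\sqrt n(\bar Y-E\bar Y)$. Since $0\le Y_k'\le L_0V_k'$, independence gives

$$E\int_0^1W_n'(t)^2\,dt=\frac1n\sum_{k=1}^n\int_0^1\operatorname{var}Y_k'(t)\,dt\le2L_0^2.$$

Also $W_n(0)=0$, and $|W_n(t)-W_n(s)|^2\le|t-s|\int_0^1(W_n')^2$ by the Cauchy–Schwarz inequality. Markov's inequality and the Arzelà–Ascoli theorem show that $(W_n)$ is tight.

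*Limit.* For fixed $t$, the difference between $W_n(t)$ and $n^{-1/2}\sum_k\{Q_k(t)-Q_0(t)\}$ has mean zero and variance at most

$$\max_kE\{Y_k(t)-Q_k(t)\}^2\le L_0^2\max_k\operatorname{var}V_k(t)\le L_0^2/m.$$

The multivariate central limit theorem and tightness now give $W_n\Rightarrow G_Q$.

*Bias.* The last display implies $\|E\bar Y-Q_0\|\le L_0/\sqrt m$, which finishes the proof under (B1). For the weaker condition, let $t,v\in(0,1)$. For $u$ between $t$ and $v$,

$$\frac{|v-u|}{u(1-u)}\le\frac{|v-t|}{t(1-t)}.$$

Indeed, if $t\le u\le v$, then $1/u\le1/t$ and $(v-u)/(1-u)\le(v-t)/(1-t)$. The other case is symmetric. Taylor's formula and (9) yield

$$|Q_k(v)-Q_k(t)-q_k(t)(v-t)|=\Big|\int_t^v(v-u)q_k'(u)\,du\Big|\le\gamma L_0\frac{(v-t)^2}{t(1-t)}.$$

Set $v=V_k(t)$ and take expectations. The linear term has mean zero, since $V_k$ is independent of $Q_k$. By (10), $\|E\bar Y-Q_0\|\le\gamma L_0/m$, so $\|Z_n-W_n\|\to0$. ∎

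Under the condition of Lemma 1, tightness gives $\|Z_n\|=O_p(1)$, and $\omega(Z_n,s_n)=o_p(1)$ whenever $s_n=o_p(1)$. For such $s_n$,

$$\omega(\bar Y,s_n)\le L_0s_n+o_p(n^{-1/2}). \tag{11}$$

Moreover, $\hat Q_k(t)=Y_k(\lceil m_kt\rceil/(m_k+1))$, and the argument of $Y_k$ is within $1/m$ of $t$. By monotonicity of each $Y_k$, the average $\check Q_0(t)$ lies between $\bar Y((t-1/m)\vee0)$ and $\bar Y((t+1/m)\wedge1)$. Thus

$$\|\check Q_0-\bar Y\|\le\omega(\bar Y,1/m)=o_p(n^{-1/2}). \tag{12}$$

The next lemma shows that any approximate inverse of $\bar Y$ has the required limit.

**Lemma 2.** Let $\sqrt n/m\to0$, and let $D\subset[0,T]$ be a compact interval. If random maps $H_n:D\to[0,1]$ satisfy $\|\bar Y\circ H_n-\mathrm{id}\|_D=o_p(n^{-1/2})$, then $\sqrt n(H_n-F_0)\Rightarrow\Xi_F$ on $D$.

*Proof.* Substitute $\bar Y=Q_0+n^{-1/2}Z_n$ and $x=Q_0(F_0(x))$ into the hypothesis. The mean value theorem gives, uniformly on $D$,

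$$q_0(\xi_n(x))\,\sqrt n\{H_n(x)-F_0(x)\}=-Z_n(H_n(x))+o_p(1),$$

with $\xi_n(x)$ between $H_n(x)$ and $F_0(x)$. Since $q_0\ge c_0$, it follows that $\|H_n-F_0\|_D=O_p(n^{-1/2})$. By uniform continuity of $q_0$ and tightness of $Z_n$, we may replace the arguments of $q_0$ and $Z_n$ by $F_0(x)$, at a uniform cost $o_p(1)$. Lemma 1 gives the limit $-\Xi_F$, which has the same law as $\Xi_F$. ∎

Two deterministic inequalities deal with smoothing and generalized inversion.

**Lemma 3.** Let $0\le s<1$.

(i) If $g\in C[0,1]$ and $g(0)=0$, then $\|Sg-g\|_{[0,1-s]}\le\omega(g,s)+2\|g\|\,p(s)$.

(ii) For any bounded function $R$ on $[0,1]$, $\|\bar Y\circ R^{\leftarrow}-\mathrm{id}\|_{[0,T]}\le\|R-\bar Y\|_{[0,1-s]}+\omega(\bar Y,s)$.

*Proof.* (i) Extend $g$ by zero. Since $g(0)=0$, its modulus of continuity on $(-\infty,1]$ is still $\omega(g,\cdot)$. Split the integral $Sg(t)-g(t)=\int\{g(t-u)-g(t)\}\alpha_b(u)\,du$ at $|u|=s$.

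(ii) Write $e=\|R-\bar Y\|_{[0,1-s]}$ and $t=R^{\leftarrow}(x)$. Since $R<x$ on $[0,t)$, and $\bar Y$ is continuous with $\bar Y(0)=0$, we have $\bar Y(t\wedge(1-s))\le x+e$. Hence $\bar Y(t)\le x+e+\omega(\bar Y,s)$. If $t<1-s$, then $t$ is a limit of points at which $R\ge x$, so $\bar Y(t)\ge x-e$. Otherwise $\bar Y(t)\ge T-\omega(\bar Y,s)\ge x-\omega(\bar Y,s)$. ∎

**Proof of Theorem 1: convergence.** Each of (7) and (8) implies $\sqrt n/m\to0$. Apply Lemma 3 with $s=\kappa$, $g=\bar Y$ and $R=\hat Q_0=S\check Q_0$. Since $S$ does not increase the supremum norm, (11) and (12) give

$$\begin{aligned}\|\bar Y\circ\hat F_0-\mathrm{id}\|&\le\|\check Q_0-\bar Y\|+2\omega(\bar Y,\kappa)+2T\kappa\\&\le2(L_0+T)\kappa+o_p(n^{-1/2}).\end{aligned} \tag{13}$$

Under (7), Lemma 2 proves the convergence in (a).

For (b), we still have $\kappa\to0$. So (13), $\|\bar Y-Q_0\|=o_p(1)$ and $q_0\ge c_0$ imply

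$$\|\hat F_0-F_0\|=o_p(1). \tag{14}$$

Choose a compact interval $I\subset(0,1)$ whose interior contains $F_0(J)$. With probability tending to one, $\hat F_0(J)\subset I$. On this event, continuity of $\hat Q_0$ gives $\hat Q_0\circ\hat F_0=\mathrm{id}$ on $J$, and so

$$\begin{aligned}\|\bar Y\circ\hat F_0-\mathrm{id}\|_J&\le\|\hat Q_0-\bar Y\|_I\\&\le\|\check Q_0-\bar Y\|+\|SQ_0-Q_0\|_I+n^{-1/2}\|SZ_n-Z_n\|_I.\end{aligned}$$

Each term is $o_p(n^{-1/2})$: the first by (12), the second by (H3) and (8), and the third by Lemma 3(i) with $s=\kappa$ and tightness. Also $\|\bar Y\circ\check F_0-\mathrm{id}\|=o_p(n^{-1/2})$, by (12) and Lemma 3(ii) with $s=0$. Thus Lemma 2 applies to $\hat F_0$ on $J$, and to $\check F_0$ and $\hat F_J$ on $[0,T]$. ∎

**Proof of Theorem 1: necessity of (7).** Suppose that the convergence in (a) holds. Since $\Xi_F$ is continuous and vanishes at the endpoints,

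$$\sqrt n\,(\hat F_0-F_0)(x_n)=o_p(1)\qquad\text{whenever }x_n\to0\text{ or }x_n\to T. \tag{15}$$

For large $n$, $\int_0^1\alpha_b\ge1/4$, and so $\hat Q_0(0)\ge(c_0/4)\,n^{-1}\sum_kU_{k(1)}$. The variable $(m/n)\sum_kU_{k(1)}$ has mean at least $1/(C_0+1)$ and variance at most $1/n$. Hence, for some $c>0$, we have $\hat Q_0(0)\ge c/m$ with probability tending to one. On this event $\hat F_0(c/m)=0$, whereas $F_0(c/m)\ge c/(L_0m)$. By (15), $\sqrt n/m\to0$.

Next fix $\varepsilon>0$, and put $s=\varepsilon/\sqrt n$, $x_n=Q_0(1-s)$ and $t_n=\hat F_0(x_n)$. By (15), $1-2s<t_n<1$ with probability tending to one. On this event the kernel centered at $t_n$ puts mass at least $p(2s)/2$ to the right of $1$, so

$$T-L_0s\le x_n=\hat Q_0(t_n)\le T\{1-p(2s)/2\}.$$

The outer terms are nonrandom, so $p(2s)\le2L_0s/T$ for all large $n$. Because $p$ is nonincreasing, $\kappa\le\max\{2s,p(2s)\}$. Therefore $\limsup\sqrt n\,\kappa\le2\varepsilon\max\{1,L_0/T\}$, and $\varepsilon$ is arbitrary. ∎

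**Proof of Theorem 2.** Choose $d>0$ with $J\subset[2d,T-2d]$. By Theorem 1(b), $e_n=\|\hat F_0-F_0\|_{[d,T-d]}=O_p(n^{-1/2})$. Extend $\hat F_0$ by zero outside $[0,T]$, and let

$$\Pi_x(y)=F_0(x)+f_\oplus(x)y+f_\oplus'(x)y^2/2.$$

There is a nonrandom constant $C$ such that

$$|\hat F_0(x+y)-\Pi_x(y)|\le e_n+C|y|^3,\qquad x\in J,\ y\in\mathbb R.$$

For $|y|\le d$ this follows from Taylor's formula and (H4). For $|y|>d$ it follows from $0\le\hat F_0\le1$ and the boundedness of the coefficients of $\Pi_x$.

By (K), symmetry and integration by parts, $\int\beta'=\int u^2\beta'=0$ and $\int u\beta'=-1$. Consequently, for $x\in J$,

$$\begin{aligned}|\hat f_\oplus(x)-f_\oplus(x)|&=\frac1h\Big|\int\{\hat F_0(x-hu)-\Pi_x(-hu)\}\beta'(u)\,du\Big|\\&\le\frac{e_n}h\int|\beta'(u)|\,du+Ch^2\int|u|^3|\beta'(u)|\,du.\end{aligned}$$

This proves the first assertion.

For the second, the difference quotient (6) applied to $F_0$ equals $f_\oplus+O(h^2)$ uniformly on $[0,T]$, by (H4). Replacing $F_0$ by $\check F_0$ changes it by at most $4\|\check F_0-F_0\|/h$, which is $O_p(1/(\sqrt n\,h))$ by Theorem 1(b). ∎
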